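# Complementary Experiments and Completeness: Which Lévy Markets Have a Complete Version?

Claude

*Autonomous unpublished manuscript*

**Summary**

The return of a positive martingale over a time window is the likelihood ratio of a complementary experiment. Knowing all these experiments up to equivalence amounts to knowing the prices of all forward start calls. We ask whether they reveal if the market is complete, and we settle the question for exponential Lévy martingales with one asset and a finite horizon.

Such a model is determined by its complementary experiments if and only if it is complete. An incomplete one shares them with a complete market if and only if its paths have infinite variation or an explicit integral of its drift and small jumps diverges. In that case, for every fixed $k$, the complete market can be chosen to have the same joint law at any $k$ dates. This covers the Merton, Kou, normal inverse Gaussian and variance gamma models. We also decide when the complete market can be chosen without predictable jump times. The complete markets are not Markovian, and the existence proof is not constructive.

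**Résumé**

Nous considérons les martingales exponentielles de Lévy à un actif et à horizon fini. Un tel modèle est déterminé par ses expériences complémentaires si et seulement s'il est complet. Un critère intégral caractérise les modèles incomplets dont les expériences complémentaires sont celles d'un marché complet.

*AMS subject classification: Primary 91G20, 60G44; Secondary 62B15, 60G51.*

## 1 Introduction

Janssen and Tietje [14] read a positive discounted price process $X$ under a martingale measure as a filtered likelihood ratio process. They factorize the likelihood at a time $s$ and call the second factor a complementary experiment. For the window $[s,t]$ its likelihood ratio is the return $X_t/X_s$. Their Theorem 4.8 characterizes uniqueness of the martingale measure through these experiments.

That criterion involves conditional expectations, so it uses the way the experiments sit on the filtered space. In LeCam's theory an experiment is only given up to equivalence. The equivalence class of a complementary experiment is also what option prices reveal: it is the list of forward start call prices for the window. This suggests two questions.

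- Do the equivalence classes of the complementary experiments determine the price process?
- Do they at least determine whether the market is complete?

We answer both for one asset with stationary independent returns. Call a martingale model a *version* of a Lévy model if the two have equivalent complementary experiments.

- The complete Lévy models, of Black-Scholes and Poisson type, have no other version. All remaining Lévy models do.
- An incomplete Lévy model has a complete version exactly when it has infinite variation or
$$\int_0^\infty \min\{m_+(x),m_-(x)\}\,\frac{dx}{x^2}=\infty .$$
Here $m_+(x)$ and $m_-(x)$ are the mean rates of upward and downward movement due to the drift and to jumps of size at most $x$.
- When a complete version exists, it can match the joint law at any $k$ dates, where $k$ is fixed in advance.

For instance, there is a complete market in which every option on at most $k$ dates has its Merton price. It is complete for the natural filtration of the price, and none of its jump times is predictable. The variance gamma model has complete versions too, but all of them have predictable jumps.

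The closest earlier work is the following. Dupire [5], Lowther [16], and Friz, Gerhold and Yor [8] fit diffusions to prescribed laws of $X_t$, including laws that come from jump models. Hamza and Klebaner [9], Hobson [10], and Beiglböck et al. [1] construct other martingales with the marginals of Brownian or geometric Brownian motion. All these results concern one date at a time. Brigo and Mercurio [2] match return laws on a fixed grid. Föllmer, Wu and Yor [7] match Brownian motion at any $k$ dates, without a martingale constraint. Approximation by complete models is studied by Dokuchaev [3] and by Kramkov and Pulido [15], and complete markets with jumps by Dritschel and Protter [4]. We know of no earlier result that matches the returns of an incomplete jump model over all windows by a complete model, or that decides when this is possible.

Section 2 states the results and gives examples. Section 3 answers the first question. Section 4 proves a bound for replicable claims, which gives the necessity of the integral test. Section 5 writes a Lévy model as a mixture of complete models. Section 6 then replaces the mixing variable by a function of earlier prices that is independent of the prices at any $k$ dates. This step is in the spirit of the elimination of randomization by Dvoretzky, Wald and Wolfowitz [6].

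## 2 Lévy models and their versions

Fix $0<T<\infty$. Let $\Omega$ be the set of càdlàg paths $[0,T]\to(0,\infty)$ starting at $1$, with coordinate process $X$ and natural filtration $(\mathcal F_t^0)$. A *model* is a probability measure $R$ on $\Omega$ under which $X$ is a martingale. The usual augmentation of the filtration is denoted by $(\mathcal F_t)$. Models on other compact intervals are defined in the same way. We put
$$L_t=\int_0^t\frac{dX_s}{X_{s-}},\qquad Y=\log X .$$

Call a bounded random variable $F$ *orthogonal* if
$$E_R\big[F\,1_A\,(X_t-X_s)\big]=0\qquad\text{for all } s<t,\ A\in\mathcal F_s^0. \tag{2.1}$$
By the theorem of Jacod and Yor [13] (see also [11], Chapter XI), the following properties are equivalent:

- $R$ is the only martingale measure equivalent to $R$.
- Every orthogonal $F$ is almost surely constant.
- $\mathcal F_0$ is trivial, and every local martingale is a constant plus a stochastic integral $\int\phi\,dL$.

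Such a model is called *complete*. A model has *no predictable jumps* if $\Delta X_\tau=0$ almost surely for every predictable time $\tau\le T$.

The financial experiment of $R$ is $\{R,\,X_T\cdot R\}$. Its complementary experiment for the window $[s,t]$ is
$$E_{s,t}(R)=\{R,\ (X_t/X_s)\cdot R\}.$$
The equivalence class of $E_{s,t}(R)$ is given by the law of $X_t/X_s$, or equivalently by the prices $E_R(X_t/X_s-K)^+$, $K>0$.

**Definition 2.1** A model $R$ is a *version* of a model $Q$ if $E_{s,t}(R)$ and $E_{s,t}(Q)$ are equivalent for all $0\le s<t\le T$. It is a *$k$-version* if $(X_{s_1},\dots,X_{s_k})$ has the same law under $R$ and $Q$ for all $s_1,\dots,s_k\in[0,T]$.

For $k\ge2$ every $k$-version is a version.

From now on $Q$ is a *Lévy model*. This means that under $Q$ the process $L$ is a Lévy martingale, with Gaussian coefficient $\sigma\ge0$ and a Lévy measure $\nu$ on $(-1,\infty)\setminus\{0\}$ satisfying $\int (y^2\wedge|y|)\,\nu(dy)<\infty$. It is classical that $Q$ is complete exactly when $\nu=0$, or when $\sigma=0$ and $\nu$ is carried by one point; see [21].

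The paths have finite variation if and only if $\sigma=0$ and $\int|y|\,\nu(dy)<\infty$. In that case let $b=-\int y\,\nu(dy)$ be the drift, and put
$$m_+(x)=b^++\int_{0<y\le x}y\,\nu(dy),\qquad m_-(x)=b^-+\int_{-x\le y<0}|y|\,\nu(dy),$$
$$\kappa=\int_0^\infty\min\{m_+(x),m_-(x)\}\,\frac{dx}{x^2}. \tag{2.2}$$
In the case of infinite variation we set $\kappa=\infty$.

**Theorem 2.2** *For a Lévy model $Q$ the following are equivalent.*

1. *$Q$ is complete.*
2. *$Q$ is its only version.*
3. *For some $k$, $Q$ is its only $k$-version.*

The next theorem is the main result.

**Theorem 2.3** *For an incomplete Lévy model $Q$ the following are equivalent.*

1. *$Q$ has a complete version.*
2. *For every $k$, $Q$ has a complete $k$-version.*
3. *$\kappa=\infty$.*

The jumps of a Lévy model come without warning. If we ask the same of the version, the answer changes.

**Theorem 2.4** *For an incomplete Lévy model $Q$ the following are equivalent.*

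1. *$Q$ has a complete version with no predictable jumps.*
2. *For every $k$, $Q$ has a complete $k$-version with no predictable jumps.*
3. *$Q$ has infinite variation, or $\nu$ is infinite and all jumps have the same sign.*

**Example 2.5** In the case of finite variation, Fubini's theorem gives
$$\int_0^\infty\big(m_\pm(x)-b^\pm\big)\frac{dx}{x^2}=\nu(\pm y>0). \tag{2.3}$$

*(a)* The Merton, Kou and normal inverse Gaussian models have infinite variation. They have complete $k$-versions with no predictable jumps.

*(b)* In the variance gamma model $m_\pm(x)\ge cx$ near zero, so $\kappa=\infty$. Complete $k$-versions exist, but every complete version has predictable jumps.

*(c)* If $\sigma=0$ and $\nu$ is finite, then $\kappa<\infty$ by (2.3). So all versions of a compound Poisson model with more than one jump size are incomplete.

*(d)* For finite variation and $b\ne0$, we have $\kappa=\infty$ exactly when infinitely many jumps go against the drift. Consider upward jumps of gamma type together with crashes of one fixed size. Complete versions exist while the crash intensity is small enough that $b<0$. They cease to exist once $b\ge0$.

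*(e)* For $b=0$, even infinite activity in both directions does not decide the matter. Give mass one to each point $(-1)^nx_n$, $n\ge1$, and add an atom at $1$ so that $b=0$. For both $x_n=2^{-n}$ and $x_n=2^{-n^2}$, the minimum in (2.2) is of order $x_{n+1}$ on $[x_n,x_{n-1})$. Hence $\kappa$ is finite exactly when $\sum x_{n+1}/x_n$ is. The first model has complete versions and the second has none.

**Remark 2.6** A Markov law is determined by its two-dimensional marginals. So a complete $2$-version of an incomplete Lévy model is never Markovian. Also, no single model can serve for all $k$, since it would equal $Q$.

## 3 Uniqueness of versions

We first show that the complementary experiments fix the path structure in the case of finite variation.

**Lemma 3.1** *Let $Q$ have finite variation and let $R$ be a version. Under $R$,*
$$L_t=bt+\sum_{s\le t}\Delta L_s,$$
*and the point process of jumps $(s,\Delta L_s)$ has mean measure $ds\otimes\nu$. In particular $L$ is an $R$-martingale of integrable variation.*

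**Proof:** Put $Z_t=Y_t-bt$ and $\ell(y)=\log(1+y)$. For bounded Lipschitz $f$ with $f(0)=0$, the compensation formula and dominated convergence give
$$h^{-1}E_Qf(Z_h)\to\int f\circ\ell\,d\nu\qquad(h\downarrow0).$$
Divide $(s,t]$ into $2^n$ equal parts and let $V_n(f)$ be the sum of $f$ over the increments of $Z$. Since $R$ is a version,
$$E_RV_n(f)\to(t-s)\int f\circ\ell\,d\nu. \tag{3.1}$$

The function $f_\varepsilon(x)=|x|\wedge\varepsilon$ is subadditive. Thus $V_n(f_\varepsilon)$ increases to a limit $V(f_\varepsilon)$, whose mean is given by (3.1). As $V(f_1)<\infty$ and the path is bounded, $Z$ has finite variation.

Discard the finitely many parts that contain a jump of size at least $\varepsilon/2$. For large $n$ all other increments are smaller than $\varepsilon$. It follows that the variation of the continuous part of $Z$ is at most $V(f_\varepsilon)$. Since $E_RV(f_\varepsilon)\to0$ as $\varepsilon\downarrow0$, the continuous part vanishes. This gives the formula for $L$.

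If $f$ also vanishes near zero, then $V_n(f)\to\sum_{s<u\le t}f(\Delta Z_u)$, and the convergence is dominated by a multiple of $V(f_1)$. Now (3.1) identifies the mean measure. $\square$

**Proof of Theorem 2.2:** (1) ⇒ (2). Let $R$ be a version. Suppose first that $\sigma=0$. The case $\nu=0$ is trivial, so let $\nu$ have mass $\lambda$ at a single point $y$. By Lemma 3.1, $L_t=y(N_t-\lambda t)$ with a counting process $N$. As $L$ is a martingale, $N$ is a Poisson process by Watanabe's characterization. Hence $R=Q$.

Now let $\sigma>0$ and $\nu=0$. Under $R$ the increments of $Y$ have their Black-Scholes laws, so $Y$ is continuous by Kolmogorov's criterion. Thus $Y=L-A/2$ with $A=\langle L\rangle$. Approximating $A$ by sums of squared increments of $Y$, and using Minkowski's inequality and Fatou's lemma, we get
$$\|A_t-A_s\|_2\le\sqrt3\,\sigma^2(t-s).$$
The dyadic difference quotients of $A$ therefore form a martingale on $[0,T]\times\Omega$ that is bounded in $L^2(dt\otimes R)$. Hence $A=\int a^2dt$ for a predictable $a\ge0$, and $L=\int a\,dW$ with a Brownian motion $W$ on an extension of the space. By Itô's isometry and the continuity of translations in $L^2$,
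$$h^{-1/2}\big(Y_{t+h}-Y_t-a_t(W_{t+h}-W_t)\big)1_{\{t\le T-h\}}\to0\quad\text{in }L^2(dt\otimes R).$$
Comparison of $L^1$ norms gives $E_R\int a\,dt=\sigma T$, and comparison of $L^2$ norms gives $E_R\int a^2dt=\sigma^2T$. So $a=\sigma$ almost everywhere, and $R=Q$.

(2) ⇒ (3) holds with $k=2$.

(3) ⇒ (1). We perturb $Q$ in the manner of [7]. If $Q$ is incomplete, so is the Lévy model on $[T/2,T]$. Choose a nonzero orthogonal variable $F$ for that model with $E_QF=0$ and $|F|\le1/2$.

Divide $[0,T/2]$ into intervals $J_0,\dots,J_k$. Let $\eta_i$ be the sign of the difference between the increments of $Y$ over the two halves of $J_i$, with $\operatorname{sign}0=0$. Put $\eta=\eta_0\cdots\eta_k$. The factors of $\eta F$ are independent, so $\eta F$ is centred and not almost surely zero.

The variable $\eta F$ satisfies (2.1). For $t\le T/2$ this follows from $E_QF=0$, and for $s\ge T/2$ it follows by conditioning on $\mathcal F^0_{T/2}$. Other windows are split at $T/2$. Hence $R=(1+\eta F)\cdot Q$ is a model different from $Q$.

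Any $k$ dates miss the interior of some $J_i$. Exchanging the increments on the two halves of $J_i$ preserves $Q$ and the prices at these dates, and it changes the sign of $\eta F$. So $R$ is a $k$-version. $\square$

## 4 Replicable claims and the integral test

The number $\kappa$ limits how random a replicable claim can become in a short time.

**Theorem 4.1** *Let $\kappa<\infty$ and let $R$ be a version of $Q$. Let $H$ be an $\mathcal F_t$-measurable claim with values in $[0,1]$. If $E_R[H|\mathcal F_\cdot]=E_RH+\int\phi\,dL$ for a predictable $\phi$, then*
$$E_R|H-E_RH|\le2\kappa t .$$

**Proof:** The value process stays in $[0,1]$, so $|\phi\,\Delta L|\le1$. On the predictable set $D_x=\{|\phi|\ge1/x\}$ all jumps of $L$ therefore have size at most $x$.

By Lemma 3.1, the expected upward variation of $\int1_{D_x}dL$ on $[0,t]$ is at most $t\,m_+(x)$. Its expected downward variation is at most $t\,m_-(x)$. The two are equal because this process is a martingale. Hence
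$$E_R\int_0^t1_{D_x}|dL|\le2t\min\{m_+(x),m_-(x)\}.$$
Since $|\phi|=\int_0^\infty1_{D_x}x^{-2}dx$, we obtain $E_R\int_0^t|\phi|\,|dL|\le2\kappa t$. The stochastic integral is then a Stieltjes integral, and the assertion follows. $\square$

**Proof of Theorem 2.3, (1) ⇒ (3):** Suppose that $\kappa<\infty$ and that $R$ is a complete version.

First let $\nu$ be infinite. An infinitely divisible law with a Gaussian part or an infinite Lévy measure has no atoms ([18], Theorem 27.4). So $X_t$ has a continuous law. The digital call struck at its median has $E_R|H-E_RH|=1/2$. This contradicts Theorem 4.1 for small $t$.

Now let $\lambda=\nu(\mathbb R)<\infty$. As $Q$ is incomplete, there are disjoint compact sets $C_1,C_2\subset\mathbb R\setminus\{0\}$ of positive $\nu$-measure. Let $\tau$ be the first jump time and $\rho$ the law of $(\tau,\Delta L_\tau)$ under $R$. Lemma 3.1 gives $\rho\le ds\otimes\nu$ on $[0,T]\times\mathbb R$, and
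$$\lambda t\ge R(\tau\le t)\ge R(X_t\ne e^{bt})\ge\lambda te^{-\lambda t}. \tag{4.1}$$

Let $M=E_RH+\int\phi\,dL$ be the value process of $H=1_{\{\tau\le t,\ \Delta L_\tau\in C_1\}}$. Before $\tau$ the price path is deterministic. So on $[0,\tau]$ the predictable processes $\phi$ and $M_-$ agree with deterministic functions $\phi(s)$ and $\mu(s)$. From $\mu(s)R(\tau\ge s)\le E_RH$ we get $0\le\mu(s)\le\lambda t/(1-\lambda t)$ for $s\le t<1/\lambda$. Comparing jumps at $\tau$ yields
$$\phi(s)\,y=1_{C_1}(y)-\mu(s)\qquad\text{for $\rho$-almost all }(s,y)\text{ with }s\le t .$$

For small $t$, a solution $y\in C_1$ keeps $|\phi(s)|$ away from zero, while a solution $y\in C_2$ forces $|\phi(s)|=O(t)$. No $s$ admits both. Hence $R(\tau\le t)\le t(\lambda-\min_i\nu(C_i))$, which contradicts (4.1) for small $t$. $\square$

**Proof of Theorem 2.4, (1) ⇒ (3):** Let $Q$ have finite variation, and let $R$ be a complete version with no predictable jumps. The previous proof shows that $\nu$ is infinite. Suppose that $\nu$ charges both half-lines.

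If $b\le0$, choose a compact set $C\subset(-1,0)$ with $\nu(C)>0$. The process counting the jumps in $C$ has a continuous compensator. Write the compensated process as $\int\phi\,dL$. Then $\phi\,\Delta L=1_C(\Delta L)$, so the jumps that occur on $\{\phi\neq0\}$ are exactly those in $C$. By Lemma 3.1,
$$0=E_R\int_0^T1_{\{\phi\ne0\}}dL\le T\int_Cy\,\nu(dy)<0,$$
a contradiction. If $b>0$, argue in the same way with $C\subset(0,\infty)$. $\square$

## 5 Lévy models as mixtures of complete models

A *label* is a random variable $\xi$ with values in a standard Borel space, defined on an extension of $(\Omega,Q)$, such that $X$ is a martingale for the filtration $\sigma(\xi)\vee\mathcal F_t^0$. Let $\mathbb T=\mathbb R/\mathbb Z$ with Lebesgue measure. By Lemma A.1 of the appendix, every label admits a decomposition
$$\mathcal L(\xi,X)=\int_{\mathbb T}\delta_{\xi(z)}\otimes P_z\,dz \tag{5.1}$$
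with complete models $P_z$. Each almost sure property of $(\xi,X)$ is inherited by almost every component. We use labels in this way to control the components.

The first lemma says that, for infinite variation, the jump times can be confined in advance to a null set without losing the martingale property. It is needed only for Theorem 2.4.

**Lemma 5.1** *A Lévy model of infinite variation on $[0,h]$ admits a label $\xi$ and a jointly measurable set $S(\xi)\subset[0,h]$ which almost surely has Lebesgue measure zero and contains all jump times.*

**Proof:** We may assume $\nu\ne0$. Call a model $P$ *admissible* if $c\le dP/dQ\le1/c$ for some $c>0$. By Girsanov's theorem ([12], Section III.3), the jumps of $L$ then have $P$-compensator $G_t(y)\,\nu(dy)\,dt$ with $c^2\le G\le c^{-2}$. The continuous martingale part $L^c$ under $P$ has bracket $\sigma^2t$.

Fix $\varepsilon>0$ with $\nu(|y|>\varepsilon)>0$, and call a jump *large* if its size exceeds $\varepsilon$. Put
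$$\lambda_t=\int_{|y|>\varepsilon}G_t\,d\nu,\qquad p(t)=E_P\lambda_t,\qquad \Psi_\varepsilon(P)=\int_0^h\sqrt{p(t)}\,dt .$$
Since $p(t)\,dt$ is the mean measure of the large jump times, $\Psi_\varepsilon$ is concave in $P$. We first show that $P$ is a finite average of admissible models over which the mean of $\Psi_\varepsilon$ is at most $0.995\,\Psi_\varepsilon(P)$.

The process $\gamma_t=\int_{|y|>\varepsilon}yG_t\,d\nu$ is bounded. Define a $P$-martingale $N$ as follows.

- If $\sigma>0$, let $N$ be the compensated number of large jumps minus $\sigma^{-2}\int\gamma\,dL^c$.
- If $\sigma=0$, let $N$ be the compensated sum of $f_t(\Delta L_t)$, where
$$f_t(y)=1_{\{|y|>\varepsilon\}}-\alpha_t\operatorname{sign}(y)1_{\{\varepsilon'<|y|\le\varepsilon\}},\qquad \alpha_t=\gamma_t\Big/\int_{\varepsilon'<|y|\le\varepsilon}|y|G_t\,d\nu .$$
Infinite variation allows us to choose $\varepsilon'>0$ so small that $|\alpha|\le1$.

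In both cases $[N,L]$ has compensator zero and $d\langle N\rangle\le C\,dt$. Moreover $|\Delta N|\le1$, and $\Delta N=1$ at large jumps.

Divide $[0,h]$ into cells of length $\delta\le4^{-4}$. Let $N_j(t)$ be one quarter of the increment of $N$ within cell $j$ up to time $t$, stopped when its modulus first reaches or exceeds $\delta^{1/4}$. Then $|N_j|\le1/2$, and by Doob's inequality the probability of stopping is $O(\delta^{1/2})$. For a vector $s=(s_j)$ of signs put
$$P_s=\prod_j\big(1+s_jN_j(h)\big)\cdot P .$$
The density process is bounded, bounded away from zero, and a stochastic integral with respect to $N$. Its product with $X$ is thus a martingale, so $P_s$ is an admissible model. The average of the $P_s$ is $P$.

Averaging over all signs except $s_j$ gives $(1+s_jN_j(h))\cdot P$. Under this model the mean density of large jumps at a time $t$ in cell $j$ is
$$E_P\Big[\lambda_t\Big(1+s_jN_j(t-)+\frac{s_j}4\,1_{\{N_j\text{ not stopped before }t\}}\Big)\Big]=\Big(1+\frac{s_j}4\Big)p(t)+O(\delta^{1/4}),$$
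uniformly in $t$. By Jensen's inequality the mean of $\Psi_\varepsilon(P_s)$ is at most
$$\tfrac12\big(\sqrt{5/4}+\sqrt{3/4}\big)\Psi_\varepsilon(P)+o(1)\qquad(\delta\to0).$$
The constant is smaller than $0.993$ and $\Psi_\varepsilon(P)>0$, so a small $\delta$ gives the required average.

Start from $Q$ and split every component again and again. Let $\varepsilon$ run through a null sequence, taking each value infinitely often. Let $\xi_n$ be the sign vector chosen at step $n$, and put $\xi=(\xi_1,\xi_2,\dots)$. The conditional law $P^{(n)}$ of $X$ given $\xi_1,\dots,\xi_n$ is a model for every $n$. Hence $\xi$ is a label. By concavity no step increases the mean of any $\Psi_\varepsilon$, so $E\Psi_\varepsilon(P^{(n)})\to0$ for each $\varepsilon$ in the sequence.

Let $S_{n,\varepsilon}$ be the set $\{p>1\}$ belonging to $P^{(n)}$. Its expected Lebesgue measure is at most $E\Psi_\varepsilon(P^{(n)})$, and so is the expected number of large jumps outside it. Take the upper limit of these sets along a subsequence with summable bounds. By the Borel-Cantelli lemma it is almost surely a null set containing all large jump times. The union over $\varepsilon$ is the desired set $S(\xi)$. $\square$

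**Theorem 5.2** *Let $\kappa=\infty$ and $h>0$. The Lévy model on $[0,h]$ is a mixture $\int_{\mathbb T}P_z\,dz$ of complete models with the following properties.*

*(a) For almost every $z$, the law of the path on $[0,h/2]$ under $P_z$ has no atoms.*

*(b) Under condition (3) of Theorem 2.4 there is a Borel function $\chi:\mathbb T\times[0,h]\to\{-1,1\}$ such that, for almost every $z$ and $P_z$-almost surely, each jump at a time $t$ has sign $\chi(z,t)$.*

**Proof:** *Infinite variation.* Write $L=L^1+L^2$ with independent Lévy martingales. Here $L^1$ carries the Gaussian part and the jumps of one sign, and $L^2$ carries the jumps of the other sign. The sign can be chosen so that $L^1$ has infinite variation.

Apply Lemma 5.1 to $L^1$, with a label independent of $L^2$. As $X$ is the product of the two stochastic exponentials, $\xi$ is also a label for $X$. Almost surely $L^2$ has no jump in the null set $S(\xi)$. So the sign of a jump of $X$ is determined by whether its time lies in $S(\xi)$, and (5.1) gives (b).

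For (a) it suffices to show that an atom of any model on $[0,t]$ is a path of finite variation. Let the path $w$ have mass $p>0$. Take a partition $0=s_0<\dots<s_n=t$ and put $A_i=\{X_{s_j}=w_{s_j}\text{ for all }j\le i\}$. The martingale property gives
$$0=P(A_i)(w_{s_i}-w_{s_{i-1}})+E\big[1_{A_{i-1}\setminus A_i}(X_t-w_{s_{i-1}})\big].$$
The sets $A_{i-1}\setminus A_i$ are disjoint. Hence $p\sum_i|w_{s_i}-w_{s_{i-1}}|\le1+\sup w$, as claimed.

*Finite variation.* Here (b) is trivial, since condition (3) means that all jumps have the same sign. For (a) we pair upward and downward jumps monotonically, as in the two-point disintegration of centred laws studied by Pinelis [17].

Let $\bar m=m_+(\infty)=m_-(\infty)$ and
$$a_\pm(u)=\inf\{x\ge0:m_\pm(x)\ge u\},\qquad0<u<\bar m .$$
The restriction of $\nu$ to $\{\pm y>0\}$ is the image of the measure $du/a_\pm(u)$ on $(b^\pm,\bar m)$ under $\pm a_\pm$. Let $\nu_0$ be the part of $\nu$ that comes from $u<|b|$. Its jumps go against the drift, and $\int y\,d\nu_0=-b$. By Fubini's theorem,
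$$\kappa=\int_0^{\bar m}\frac{du}{\max\{a_+,a_-\}}=\nu_0(\mathbb R)+\int_{|b|}^{\bar m}\frac{du}{\max\{a_+,a_-\}}. \tag{5.2}$$

Let $\xi=\{(t_i,u_i)\}$ be a Poisson process on $[0,h]\times(|b|,\bar m)$ with intensity $(a_+^{-1}+a_-^{-1})\,dt\,du$. Given $\xi$, choose independently
$$y_i=a_+(u_i)\ \text{ with probability }\ q_i=\frac{a_-(u_i)}{a_+(u_i)+a_-(u_i)},\qquad y_i=-a_-(u_i)\ \text{ otherwise.}$$
Let $L^0$ be an independent Lévy martingale with drift $b$ and Lévy measure $\nu_0$. By the marking theorem, $L^0_t+\sum_{t_i\le t}y_i$ has the law of $L$.

Given $\xi$, the $y_i$ are centred and $\sum_iE[\,|y_i|\mid\xi]<\infty$. So the product $\prod(1+y_i)$ converges in conditional mean, and $\xi$ is a label. Apply (5.1). One of the two terms on the right of (5.2) is infinite.

Suppose that $\nu_0$ is infinite. For almost every $z$ the following holds $P_z$-almost surely: all jumps outside the now deterministic set $\{t_i\}$ have the sign of $-b$, and such jumps occur in $[0,h/2]$. An atom would provide a fixed time $t\notin\{t_i\}$ at which $X$ jumps with positive probability, in one direction only. This contradicts $E_{P_z}\Delta X_t=0$.

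Suppose that the last integral in (5.2) is infinite. We have
$$\min\{q,1-q\}\,(a_+^{-1}+a_-^{-1})=1/\max\{a_+,a_-\},$$
so Campbell's theorem gives $\sum_{t_i\le h/2}\min\{q_i,1-q_i\}=\infty$ almost surely. Under $P_z$ the return at $t_i$ can take only its two prescribed values. The martingale property forces their probabilities given $\mathcal F^0_{t_i-}$ to be $q_i$ and $1-q_i$. Every path on $[0,h/2]$ therefore has mass at most $\prod_{t_i\le h/2}\max\{q_i,1-q_i\}=0$. $\square$

## 6 Construction of complete versions

Throughout this section $\kappa=\infty$ and $k$ is fixed. By (2.3), either $\sigma>0$ or $\nu$ is infinite.

A market that draws $z$ at random and then follows $P_z$ need not be complete, because the draw cannot be hedged. We shall compute $z$ from earlier prices instead. The next lemma provides the function that does this. Its part (a) again uses the device of $k+1$ intervals from [7]. Part (b) will make the influence of the remote past fade.

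**Lemma 6.1** *Let $(P_z)$ be as in Theorem 5.2. Let $g_1,\dots,g_r\in L^2(\mathbb T)$ be centred and let $\varepsilon>0$. There is a Borel function $\zeta$ of the path on $[0,h]$, with values in $\mathbb T$, that has the following properties.*

*(a) Under $Q$, $\zeta$ is uniform and independent of $(X_{s_1},\dots,X_{s_k},X_h)$ for all $s_1,\dots,s_k\in[0,h]$.*

*(b) The operator $Kg(z)=\int g(\zeta)\,dP_z$ satisfies $\|Kg_i\|_2\le\varepsilon$ for $i\le r$.*

Since $\zeta$ is uniform, $K$ is a contraction of $L^2(\mathbb T)$ that preserves means.

**Proof:** Divide $[h/2,h]$ into intervals $J_0,\dots,J_k$ of equal length $\delta$, and put
$$U_i=\int_{J_i}e^{2\pi\mathrm it/\delta}\,dY_t,\qquad\theta_i=\frac{\arg U_i}{2\pi}\in\mathbb T .$$
The integral is defined pathwise through integration by parts. Its real part is infinitely divisible, with a Gaussian part or an infinite Lévy measure. So $U_i\ne0$ almost surely.

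A cyclic shift of the increments within $J_i$ preserves $Q$ and the total increment of $Y$ over $J_i$, and it rotates $U_i$. Thus $\theta_i$ is uniform and independent of that total increment. It is also independent of the larger $\sigma$-field $\mathcal H_i$ generated by this increment and all increments outside $J_i$.

Let $B$ be an injective real Borel function of the path on $[0,h/2]$. For $\beta\in\mathbb R$ put
$$\zeta^\beta=\theta_0+\dots+\theta_k+\beta B\pmod 1 .$$
Any $k$ dates miss the interior of some $J_i$. Then the prices in (a) and $\zeta^\beta-\theta_i$ are $\mathcal H_i$-measurable. This proves (a) for every $\beta$.

For (b) we use the argument of Wiener's lemma. Let $K_\beta$ be the operator belonging to $\zeta^\beta$, and let $e_j(z)=e^{2\pi\mathrm ijz}$ with $j\neq0$. Draw $z$ uniformly and then two independent paths from $P_z$, marking the second by a prime. With $\Theta=\sum\theta_i$,
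$$\|K_\beta e_j\|_2^2=E\big[e_j(\Theta-\Theta')\,e^{2\pi\mathrm ij\beta(B-B')}\big].$$
By Theorem 5.2 (a), $B\ne B'$ almost surely. So the average of this expression over $\beta\in[0,\Lambda]$ tends to zero as $\Lambda\to\infty$. Hence one $\beta$ makes any given finite number of the norms $\|K_\beta e_j\|_2$ as small as we like. Approximating the $g_i$ by trigonometric polynomials gives (b). $\square$

**Proof of Theorem 2.3, (3) ⇒ (2):** We use infinitely many periods accumulating at time zero, an arrangement familiar from Tsirelson's example [19]. Put $t_n=2^{-n}T$ and $I_n=[t_n,t_{n-1}]$ for $n\ge1$. Let $Q_n=\int P_{n,z}\,dz$ be the Lévy model on $I_n$, decomposed by Theorem 5.2.

For $l=2,3,\dots$ in turn, choose a function $\zeta_l$ of the path on $I_l$ by Lemma 6.1. We require that the associated operators satisfy
$$\|K_lK_{l-1}\cdots K_{n+1}e_j\|_2\le1/l\qquad\text{for }1\le n<l,\ 0<|j|\le l .$$
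At step $l$ these are finitely many conditions on $K_l$, so the choice is possible. As the operators are contractions,
$$\|K_l\cdots K_{n+1}g\|_2\to0\quad(l\to\infty)\qquad\text{for every $n$ and every centred }g\in L^2(\mathbb T). \tag{6.1}$$

*The model.* Let $(\dots,\omega_3,\omega_2,\omega_1)$ be a Markov chain in which $\omega_n$ has law $Q_n$ and
$$\mathcal L\big(\omega_n\mid\omega_m,\ m>n\big)=P_{n,z_n},\qquad z_n=\zeta_{n+1}(\omega_{n+1}).$$
Because $\zeta_{n+1}$ is uniform under $Q_{n+1}$, these prescriptions are consistent. The chain exists by Kolmogorov's extension theorem.

Select at most $k$ dates in each $I_n$. Let $V_n$ consist of the values of $\omega_n$ at these dates and at $t_{n-1}$. We claim that the $V_n$ are independent.

Fix $l$. We show by downward induction on $n\le l$ that $\omega_n$ is independent of $(V_{n+1},\dots,V_l)$. For $n=l$ there is nothing to prove. Suppose that it holds for $n$. The pair $(V_n,z_{n-1})$ is a function of $\omega_n$, and its two entries are independent by Lemma 6.1 (a). So $z_{n-1}$ is independent of $(V_n,\dots,V_l)$. The conditional law of $\omega_{n-1}$ given all earlier periods depends only on $z_{n-1}$. Hence $\omega_{n-1}$ is independent of $(V_n,\dots,V_l)$ too, and the claim follows.

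Thus $(V_n)_{n\ge1}$ has the same law as in the Lévy model. In particular the product
$$X_t=\omega_n(t)\prod_{m>n}\omega_m(t_{m-1}),\qquad t\in I_n,$$
converges almost surely to a positive limit, and $X_{t_n}\to1$. Moreover $X$ has the same law as under $Q$ at any $k$ dates.

Each $P_{n,z}$ is a model, so $X$ is a martingale on $(0,T]$. By backward martingale convergence $X_t\to1$ almost surely and in $L^1$ as $t\downarrow0$. With $X_0=1$, the law $R$ of $X$ is therefore a $k$-version of $Q$. Note that $\mathcal F^0_{t_n}=\sigma(\omega_m:m>n)$.

*Completeness.* Let $F$ be orthogonal for $R$ and put $F_n=E_R[F|\mathcal F^0_{t_n}]$, so that $F_0=F$. The variable $F_{n-1}$ satisfies (2.1) for $s<t$ in $I_n$. Condition this relation on $\mathcal F^0_{t_n}$, using a countable dense set of times and countable generating families of events. For almost every past we find that $F_{n-1}$, as a function of $\omega_n$, is orthogonal for the complete model $P_{n,z_n}$. It is then constant in $\omega_n$, so $F_{n-1}=F_n$. Hence $F=F_l$ almost surely for all $l$.

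Let $H$ be a bounded function of $\omega_1,\dots,\omega_n$. Then $E_R[H|\mathcal F_{t_n}^0]=E_RH+g(z_n)$ with a centred function $g$. For $l>n$,
$$E_R[H|\mathcal F^0_{t_l}]=E_RH+(K_l\cdots K_{n+1}g)(z_l).$$
By (6.1),
$$E_R[FH]=E_R\big[F\,E_R[H|\mathcal F^0_{t_l}]\big]\to E_RF\cdot E_RH .$$
Such $H$ are dense in $L^2(R)$, so $F$ is constant. Thus $R$ is complete.

The implication (2) ⇒ (1) holds with $k=2$, and Theorem 2.3 is proved. $\square$

**Proof of Theorem 2.4, (3) ⇒ (2):** Condition (3) implies $\kappa=\infty$; see Example 2.5 (d). Use the construction above, and let $\chi_n$ be the function of Theorem 5.2 (b) for the period $I_n$. The process defined by $\chi_t=\chi_n(z_n,t)$ on $(t_n,t_{n-1}]$ is predictable, and almost surely $|\Delta X|=\chi\,\Delta X$. For a predictable time $\tau\le T$ we get
$$E_R|\Delta X_\tau|=E_R\big[\chi_\tau\,E_R[\Delta X_\tau|\mathcal F_{\tau-}]\big]=0 .$$
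Again (2) ⇒ (1) is immediate. $\square$

## A Appendix

Integral representations of the following kind go back to von Weizsäcker and Winkler [20]. We include a proof of the form used above.

**Lemma A.1** *Let $\xi$ take values in a standard Borel space. Let $X$ be a positive càdlàg martingale on $[0,h]$ for the filtration $\sigma(\xi)\vee\mathcal F_t^0$, with $X_0=1$. Then (5.1) holds for a Borel map $z\mapsto\xi(z)$ and a Markov kernel $(P_z)$ of complete models.*

**Proof:** We may assume that $\xi$ takes values in $[0,1]$. Let $D\subset[0,h]$ be countable and dense, with $0,h\in D$. Let $\mathcal C$ be the cone of finite measures on $[0,1]\times[0,\infty)^D$ under which $x_0=1$ and $(x_t)_{t\in D}$ is a martingale, with the first coordinate known at time $0$.

Choose a convex function $\Phi\ge1$ with $\Phi(x)/x\to\infty$ and $E\Phi(X_h)<\infty$. Put
$$\mathcal K=\Big\{\mu\in\mathcal C:\int\Phi(x_h)\,d\mu\le1\Big\}.$$
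By Jensen's inequality the same bound holds for every coordinate $x_t$. This gives tightness and uniform integrability, so the martingale identities pass to weak limits. Hence $\mathcal K$ is convex, compact and metrizable in the weak topology. By Choquet's theorem, a multiple of the law of $(\xi,(X_t)_{t\in D})$ is a mixture of extreme points of $\mathcal K$.

A nonzero extreme point $\mu$ has $\int\Phi(x_h)\,d\mu=1$. If $\mu=\mu_1+\mu_2$ with nonzero $\mu_i\in\mathcal C$, then $\mu$ is a convex combination of the measures $\mu_i/\int\Phi(x_h)\,d\mu_i\in\mathcal K$. So both $\mu_i$ are multiples of $\mu$.

Splitting $\mu$ according to the first coordinate shows that this coordinate is constant. Splitting it as $\frac12(1+F)\mu+\frac12(1-F)\mu$ shows that every orthogonal $F$ with $|F|\le1/2$ is constant.

The restrictions to $D$ of positive càdlàg paths form a Borel set. It carries the mixture, hence almost every component. After normalization these components are complete models, since the martingale property extends from $D$ to $[0,h]$ by right continuity and uniform integrability. Finally, the correspondingly reweighted mixing distribution is the image of Lebesgue measure on $\mathbb T$ under a Borel map. $\square$
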